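# How Finely Can an OR-Sketch Resolve the Hausdorff Distance? Sharp Limits Attained by the Fly Hash

Claude

*Autonomous unpublished manuscript*

## Abstract

Vector set search can discard candidates cheaply by OR-ing the binary codes of a set's vectors into one sketch and comparing sketches in Hamming distance. We ask how closely the best possible code makes this test follow the Hausdorff distance. Consider sets of at most $m$ unit vectors in dimension $\omega(\log m)$. We prove that a reliable test that rejects at Hausdorff angle $\theta<\pi/2$ can accept up to angle
$$(1+o(1))\,\frac{\sqrt\pi\,\tan(\theta/2)}{2m\sqrt{\ln m}}$$
and no further, however long the sketch is. The fly hash attains this bound, including the constant. We then show that giving each vector two nested fly codes separates any fixed angles $\delta<\theta$. The optimal length of such a sketch, over all codes, is $m^{\Lambda+o(1)}$ with $\Lambda=\sin^2\frac{\theta+\delta}2/\sin^2\frac{\theta-\delta}2$. Both lower bounds follow from a dimension-free inequality that compares Gaussian noise at two angles.

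## 1. Introduction

In vector set search, the query and each database entry are sets of high-dimensional vectors. Li, Wang, Chen, Chen and Peng [1] study this task under the Hausdorff distance. Their system BioVSS++ encodes each vector by a winner-take-all hash [2, 3] and merges the codes of a set by bitwise OR. It then shortlists the sets whose sketches are nearest to the query's in Hamming distance.

**Applications.** These sketches are used in [1] to search author profiles and groups of product images. A comparison is one pass of bit operations, and inserting a vector takes one OR.

*Example 1: Change an author's profile in two ways. First, perturb all $m$ vectors slightly. Second, add one vector far from the others. The Hausdorff distance is small in the first case and large in the second. The Hamming distance accumulates $m$ small changes in the first case, while in the second the old codes may hide the new one.*

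**Motivation.** The analysis of the sketches in [1] relates their collisions to a sum of pairwise similarities. It gives no guarantee in terms of the Hausdorff distance. We therefore ask: *how finely can an OR-sketch resolve that distance, and can any code do better than the fly's?*

**Challenges.** A bit of a general code fires on an arbitrary subset of the sphere. Isoperimetry and hypercontractivity control such a set through its volume, which is the relevant quantity when far vectors are orthogonal. For $\theta<\pi/2$, a useful bit must also be sparse near the vectors on which it fires. Sharp bounds require the exact cost of this local sparsity.

**Contributions.**

- We determine the resolution of Hamming comparison up to a factor $1+o(1)$ and show that the fly hash is optimal. Allowing a constant error probability gains at most a constant factor (Theorem 6, Section 4).
- We give a two-code filter with constant resolution and prove that the exponent of its length is optimal for all $0<\delta<\theta<\pi/2$ (Theorem 8, Section 5).
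- We prove a comparison inequality for two noise levels (Lemma 2). It yields perimeter and volume bounds for locally sparse sets (Lemmas 4 and 7).

## 2. Related Work

**Vector Set Search.** Farach-Colton and Indyk [4] embed Hausdorff metrics into $\ell_\infty$ using superimposed codes. Backurs and Sidiropoulos [5] obtain dimension and distortion $m^{O(m+d)}$ for $m$-point subsets of $\mathbb R^d$. For Chamfer similarity with additive error $\varepsilon$, single vectors of dimension $m^{O(1/\varepsilon^2)}$ suffice [6], and the order of this exponent is nearly optimal [7]. These results do not determine what Hamming comparison of OR-sketches can achieve. We know of no earlier sharp bound for either filter studied here.

**Bio-Inspired Hashing & Bloom Filters.** Distance-sensitive Bloom filters [8, 9] and the fly Bloom filter [10] compare one known vector with a sketched set. In our problem both sets are sketched. Using two cap thresholds is an idea from asymmetric locality-sensitive filtering [11, 12]. Lower bounds for hashing through noise operators appear in [11, 13].

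**Gaussian Semigroup Methods.** Varying an exponent along a semigroup is Gross's method [14]. Integrals of a power of one diffusing quantity divided by a power of another are used for activator–inhibitor systems [15]. Lemma 2 combines these devices with a gradient bound of Bakry and Ledoux [16]. The smoothing step in Lemma 5 is due to Neeman [17].

## 3. Definitions & Preliminaries

### 3.1 Problem Definition

**Definition 1 (Vector Set, Hausdorff Distance).** A vector set is a nonempty set of at most $m$ unit vectors in $\mathbb R^d$. We write
$$Haus(Q,V)=\max\Big(\max_{q\in Q}\min_{v\in V}\angle(q,v),\ \max_{v\in V}\min_{q\in Q}\angle(q,v)\Big).$$
The Euclidean Hausdorff distance is $2\sin(Haus/2)$, so it gives the same ranking.

**Definition 2 (OR-Sketch).** A code of length $b$ is a pair of measurable maps $h,H$ from the sphere to subsets of $[b]$, with $h(v)\subseteq H(v)$. Put $h(V)=\bigcup_{v\in V}h(v)$, and likewise for other set-valued maps. The score is
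$$\operatorname{score}(Q,V)=|h(Q)\setminus H(V)|+|h(V)\setminus H(Q)|.$$
In the *single-code* case $h=H$, this is the Hamming distance used in [1].

**Definition 3 (Filter).** A filter consists of a random code and an integer $\tau\ge0$. It accepts a pair when the score is at most $\tau$. It is a $(\delta,\theta)$-filter with error $\rho$ if each of the following holds with probability at least $1-\rho$:

- any fixed *near* pair, with $Haus\le\delta$, is accepted;
- any fixed *far* pair, with $Haus\ge\theta$, is rejected.

**Assumptions.** Throughout, $\theta\in(0,\pi/2)$ is fixed, $m\to\infty$ and $d/\ln m\to\infty$. Only the lower bounds need the last condition. We set
$$s_0=\sqrt{2\ln m},\qquad \delta^*=\frac{\sqrt\pi\,\tan(\theta/2)}{2m\sqrt{\ln m}}.$$

### 3.2 Gaussian Tools

Integrals over $\mathbb R^d$ use the standard Gaussian measure $\gamma$. Let $\Phi$ be the normal distribution function, $\bar\Phi=1-\Phi$ and $I=\Phi'\circ\Phi^{-1}$. The function $I$ is concave and symmetric about $1/2$. It satisfies $I(p)\le p\sqrt{2\ln(1/p)}$, and the ratio of the two sides tends to $1$ as $p\to0$.

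An *$\alpha$-neighbor* of $x$ is $x\cos\alpha+G\sin\alpha$, with a fresh $G\sim\gamma$. Let $T_\alpha f(x)$ be the mean of $f$ at such a neighbor. The operators $T_\alpha$, $0\le\alpha\le\pi/2$, are self-adjoint and positive semidefinite. In the time $t=-\ln\cos\alpha$ they form the Ornstein–Uhlenbeck semigroup, whose generator satisfies $\int f\,\mathcal Lg=-\int\nabla f\cdot\nabla g$. We use three published facts.

**(G1)** [16] If $0\le f\le1$, then $|\nabla T_\alpha f|\le\cot\alpha\cdot I(T_\alpha f)$. Hence $\Phi^{-1}(T_\alpha f)$ is $\cot\alpha$-Lipschitz, and
$$|\nabla\ln T_\alpha f|^2\le2\cot^2\alpha\,\ln(1/T_\alpha f).$$

**(G2)** For Lipschitz $f\ge0$, Gaussian isoperimetry (see [16]) and the coarea formula give $\int|\nabla f|\ge\int_0^\infty I(\gamma\{f>y\})\,dy$. Applying this to $z\mapsto f(x\cos\alpha+z\sin\alpha)$ and averaging over $x$ gives
$$\sin\alpha\int|\nabla f|\ge\int_0^\infty\!\!\int I\big(T_\alpha1_{\{f>y\}}\big)\,d\gamma\,dy.$$

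**(G3)** [18] For Lipschitz $f$, we have $\int|f-T_\alpha f|\le\alpha\sqrt{2/\pi}\int|\nabla f|\le2\int|\nabla f|$.

We identify a nonzero vector with its direction, so codes are defined almost everywhere on $\mathbb R^d$. If $X\sim\gamma$ and $X'$ is an $\alpha$-neighbor, Gaussian and chi-square tail bounds give $\cot\angle(X,X')=(1+o(1))\cot\alpha+o(1)$ with probability at least $1-m^{-10}$. On this event, uniformly in $\alpha\in(0,\pi/2]$,
$$\angle(X,X')=(1+o(1))\,\alpha.\tag{1}$$

## 4. The Single-Code Filter

### 4.1 Algorithm Overview

**Definition 4 (Fly Hash).** Draw independent rows $w_1,\dots,w_R\sim\gamma$. Let $\mathrm{Fly}_L(v)$ be the set of indices of the $L$ largest values $\langle w_j,v\rangle$. For the analysis, put $\mathrm{Cap}_t(v)=\{j:\langle w_j,v\rangle\ge t\}$.

**Algorithm 1** (parameter $\varepsilon\in(0,1)$).

1. Set $t=(s_0\sin\theta+1)/(1-\cos\theta)$, $L=m^3$ and $b=R=\lceil L/\bar\Phi(t)\rceil$.
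2. Use the code $h=H=\mathrm{Fly}_L$.
3. Use the threshold $\tau=\lfloor(1-\varepsilon/2)L\rfloor$.

### 4.2 Theoretical Analysis

#### 4.2.1 Estimates for the Fly Hash

**Lemma 1.** *Let $w\sim\gamma$.*

*(a) If $\angle(q,v)\le\delta$ and $t>0$, then $\Pr[\langle w,q\rangle\ge t>\langle w,v\rangle]\le\delta e^{-t^2/2}/(2\pi)$.*

*(b) Let $q$ be at angle at least $\theta$ from every member of a vector set $V$. If $t\ge s_0\cot\theta$ and $t'\ge t\cos\theta+s_0\sin\theta+1$, then*
$$\Pr\Big[\langle w,q\rangle\ge t,\ \max_{v\in V}\langle w,v\rangle<t'\Big]\ge(1-o(1))\bar\Phi(t).$$

*(c) Suppose $t\to\infty$, $L\ge m^{\Omega(1)}$ and $|R\bar\Phi(t)-L|\le1$. For each $v$, with probability $1-m^{-\omega(1)}$,*
$$|\mathrm{Fly}_L(v)\,\triangle\,\mathrm{Cap}_t(v)|\le L^{0.6}\quad\text{and}\quad\mathrm{Cap}_{t+1}(v)\subseteq\mathrm{Fly}_L(v)\subseteq\mathrm{Cap}_{t-1}(v).$$

*Proof.* (a) Project $w$ onto a plane containing $q$ and $v$. The projection has length at least $t$ with probability $e^{-t^2/2}$. Given its length, the event confines its direction to a set of arc length at most $\delta$.

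(b) Write $M=\langle w,q\rangle$ and $\langle w,v\rangle=M\cos\varphi_v+Z_v\sin\varphi_v$, where $\varphi_v=\angle(q,v)$. The $Z_v$ are standard normal, and their family is independent of $M$. With probability $(1-o(1))\bar\Phi(t)$ we have $M\in[t,t+1]$ and all $Z_v\le s_0$, because $m\bar\Phi(s_0)\to0$. The function $M\cos\varphi+s_0\sin\varphi$ is then nonincreasing on $[\theta,\pi]$. Its value at $\theta$ is below $t'$.

(c) Each $\mathrm{Cap}$ set is nested with $\mathrm{Fly}_L(v)$, so only the sizes matter. At thresholds $t+1$, $t$ and $t-1$ the sizes are binomial, with means $o(L)$, $L\pm1$ and $\omega(L)$. Apply Chernoff bounds. ∎

#### 4.2.2 Comparing Two Noise Levels

For $\alpha,\beta\in(0,\pi/2)$ and $x=\tan(\alpha/2)/\tan(\beta/2)$, define
$$K(\alpha,\beta)=\frac{(1-\cos\alpha\cos\beta)^2}{\sin^2\alpha\,\sin^2\beta}=1+\frac14\Big(x-\frac1x\Big)^2.$$

**Lemma 2.** *For every $\varepsilon>0$ there is $\eta>0$ such that every $f:\mathbb R^d\to[0,1]$ with $\int f>0$ satisfies*
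$$\int\frac{(T_\alpha f)^{1+\eta(1+\varepsilon)K(\alpha,\beta)}}{(T_\beta f)^{\eta}}\le\int f.$$
*One $\eta$ works for all $d$ and all $(\alpha,\beta)$ in a given compact subset of $(0,\pi/2)^2$.*

*Proof.* By Fatou's lemma we may assume that $f$ is bounded away from $0$. We run two copies of the semigroup at different speeds. For $0\le t\le t_1=-\ln\cos\beta$, put
$$z=e^{2t}-1,\qquad\lambda=\frac{\cos\alpha/\cos\beta-1}{\tan^2\beta},\qquad\sigma=e^{-t}(1+\lambda z),\qquad D=1-2\lambda-\lambda^2z.$$
Then $\sigma(0)=1$, $\sigma(t_1)=\cos\alpha$ and $1-\sigma^2=zD/(1+z)$. The factor $1+\lambda z$ is positive at both endpoints, hence throughout. Also $D\ge D(t_1)=\sin^2\alpha/\sin^2\beta>0$. Thus $\lambda<1/2$, and $0<\sigma<1$ for $t>0$.

Define
$$u=-\frac{\sigma'}\sigma=\frac{1-2\lambda-\lambda z}{1+\lambda z},\qquad K_t=\frac{(1-\lambda)^2}{D}.$$
The function $K_t$ is nondecreasing, with $K_0\ge1$ and $K_{t_1}=K(\alpha,\beta)$. Moreover $u+1=2(1-\lambda)/(1+\lambda z)>0$, and
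$$K_t'\,\frac{1-\sigma^2}{2\sigma^2}+uK_t=\frac{(u+1)^2}4.\tag{2}$$
Indeed, after multiplication by $D(1+\lambda z)^2/(1-\lambda)^2$, this is the identity
$$\lambda^2z(1+z)+(1-2\lambda-\lambda z)(1+\lambda z)=D.$$

Let $f_1=T_{\arccos\sigma}f$ and $f_2=T_{\arccos e^{-t}}f$, so that $\partial_tf_1=u\mathcal Lf_1$ and $\partial_tf_2=\mathcal Lf_2$. Put
$$a=1+\eta(1+\varepsilon)K_t,\qquad F=f_1^af_2^{-\eta},\qquad A=\nabla\ln f_1,\qquad B=\nabla\ln f_2.$$
For $t>0$ both $f_1$ and $f_2$ have bounded spatial derivatives. Integration by parts gives
$$\frac d{dt}\int F=\int F\Big[a'\ln f_1-ua(a-1)|A|^2+(u+1)a\eta\,A\cdot B-\eta(1+\eta)|B|^2\Big].$$
We have $a'\ge0$, and $\ln f_1\le-\frac{1-\sigma^2}{2\sigma^2}|A|^2$ by (G1). Maximizing over $B$ bounds the bracket by
$$\eta|A|^2\left[\frac{(u+1)^2a^2}{4(1+\eta)}-(1+\varepsilon)\Big(K_t'\frac{1-\sigma^2}{2\sigma^2}+uaK_t\Big)\right].$$
By (2), this equals $\eta|A|^2\big[-\varepsilon(u+1)^2/4+O(\eta)\big]$.

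On compact parameter sets, $u$ and $K_t$ are bounded and $u+1$ is bounded away from $0$. So $\int F$ is nonincreasing for small $\eta$. As $t\to0$ it tends to $\int f^{a(0)-\eta}\le\int f$. Its value at $t_1$ is the left side of the claim. ∎

For a set $N$ of positive measure, write $p_\alpha=T_\alpha1_N$. Let $\mu_\alpha$ be the probability measure $p_\alpha\,d\gamma/\gamma(N)$. It is the law of an $\alpha$-neighbor of a random point of $N$.

**Lemma 3.** *For every $\varepsilon>0$ there is $\eta'>0$, uniform as in Lemma 2, such that for all sets $N,Y$ and all $y\in(0,1]$,*
$$\mu_\alpha\big(Y\cap\{p_\alpha\ge y\}\big)\le\big(y^{\,1-K(\alpha,\beta)-\varepsilon}\,\mu_\beta(Y)\big)^{\eta'}.$$

*Proof.* Write $K=K(\alpha,\beta)$ and $Y'=Y\cap\{p_\alpha\ge y\}$. Lemma 2, with a smaller $\varepsilon$, gives $\int p_\alpha^{1+\eta(K+\varepsilon)}p_\beta^{-\eta}\le\gamma(N)$. Hence
$$\int_{Y'}p_\alpha^{1+\eta}p_\beta^{-\eta}\le y^{\eta(1-K-\varepsilon)}\gamma(N).$$
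By Hölder's inequality,
$$\int_{Y'}p_\alpha\le\Big(\int_{Y'}p_\alpha^{1+\eta}p_\beta^{-\eta}\Big)^{\frac1{1+\eta}}\Big(\int_Yp_\beta\Big)^{\frac\eta{1+\eta}}.$$
Take $\eta'=\eta/(1+\eta)$. ∎

#### 4.2.3 The Cost of Local Sparsity

The next lemma gains a factor $\cot(\theta/2)$ over the bound that isoperimetry gives from volume alone.

**Lemma 4.** *Let $f\ge0$ be Lipschitz, and suppose $T_\theta1_{\{f>0\}}\le1/n$ on $\{f>0\}$. Then, as $n\to\infty$ and uniformly in $f$ and $d$,*
$$\int|\nabla f|\ge(1-o(1))\cot(\theta/2)\sqrt{2\ln n}\int f.$$

*Proof.* Fix $\alpha\in(0,\theta)$ and define $\beta$ by $\cos\alpha\cos\beta=\cos\theta$. Write $K=K(\alpha,\beta)$. Fix $\nu,\varepsilon>0$ with $\nu(K+\varepsilon)<1$.

Let $N=\{f>y\}$ have positive measure, where $y>0$, and let $Y=\{p_\alpha\ge n^{-\nu}\}$. Then
$$\mu_\beta(Y)\le\frac{n^\nu}{\gamma(N)}\int p_\alpha p_\beta=n^\nu\mu_\theta(N)\le n^{\nu-1}.$$
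Lemma 3 gives $\mu_\alpha(Y)\le n^{\eta'(\nu(K+\varepsilon)-1)}=o(1)$. Outside $Y$ we have $I(p_\alpha)\ge(1-o(1))p_\alpha\sqrt{2\nu\ln n}$. Therefore
$$\int I(p_\alpha)\ge(1-o(1))\sqrt{2\nu\ln n}\;\gamma(N).$$
By (G2), the claim holds with $\sqrt\nu/\sin\alpha$ in place of $\cot(\theta/2)$. This constant can be taken arbitrarily close to $1/(\sqrt K\sin\alpha)=\sin\beta/(1-\cos\theta)$, which tends to $\cot(\theta/2)$ as $\alpha\to0$. ∎

We now compare how often a bit reveals a far vector with how often a small perturbation flips it.

**Lemma 5.** *Let $m^{-2}\le\delta\le m^{-1}$, $\cos\tilde\theta=\cos\theta\cos\delta$ and $k=\lfloor m/\ln m\rfloor$. For a set $U$, define*
$$r(U)=\int_U(1-T_\delta1_U),\qquad J(U)=\int_U(1-T_{\tilde\theta}1_U)^k.$$
*Uniformly in $U$ and $d$,*
$$J(U)\le(1+o(1))\frac{2m\delta^*}{\delta}\,r(U)\qquad\text{and}\qquad J(U)=o(1).$$

*Proof.* Assume $0<\gamma(U)<1$, since otherwise $J(U)=0$. Write $r=r(U)$, so that $\int|1_U-T_\delta1_U|=2r$.

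**Smoothing.** Following [17], let
$$\Psi(p)=\sqrt{\pi/2}\int_0^p\frac{\min(y,1-y)}{I(y)}\,dy,\qquad g=\Psi(T_\delta1_U).$$
The substitution $y=\Phi(x)$ shows that $\Psi(1)=1$. Concavity of $I$ gives $0\le\Psi'\le\pi/2$. By (G1), $|\nabla g|\le\sqrt{\pi/2}\,\cot\delta\,|1_U-T_\delta1_U|$. Consequently
$$g\le2T_\delta1_U,\qquad\int|g-1_U|\le\pi r,\qquad\int|\nabla g|\le P:=\sqrt{2\pi}\,r/\delta.\tag{3}$$

**Localization.** Fix $\xi\in(0,1)$. Let $\ell=-\Phi^{-1}(T_\theta g)$ and $M(s)=\int_{\{\ell\ge s\}}(g-\xi)_+$. When $\bar\Phi(s)\le\xi$, (G3) gives $M(s)\le\int|g-T_\theta g|\le2P$.

Consider $f=(g-\xi)_+\min(1,(\ell-s)_+)$. On $\{f>0\}$ we have
$$T_\theta1_{\{f>0\}}\le T_\theta g/\xi\le\bar\Phi(s)/\xi.$$
Also $\int f\ge M(s+1)$, and $\int|\nabla f|\le P+M(s)\cot\theta$ by (G1). As $s\to\infty$, Lemma 4 yields
$$M(s+1)\le(1+o(1))\frac{\tan(\theta/2)}s\big(P+M(s)\cot\theta\big).$$
One application gives $M(s)=O(P/s)$. A second gives $M(s)\le(1+o(1))P\tan(\theta/2)/s$.

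**Combining the bounds.** Put $n=m/\ln^4m$ and $E=\{x\in U:T_{\tilde\theta}1_U(x)\le1/n\}$. Define $s$ by $\bar\Phi(s)=2/n$, so that $s\sim s_0$. By (3), $\ell\ge s$ on $E$, and
$$(1-\xi)\gamma(E)\le M(s)+\pi r\le(1+o(1))\frac{\sqrt\pi\tan(\theta/2)}{\delta\sqrt{\ln m}}\,r=(1+o(1))\frac{2m\delta^*}\delta r.$$

The set $U\setminus E$ contributes at most $(1-1/n)^{k-1}\int_U(1-T_{\tilde\theta}1_U)$ to $J(U)$. The first factor is $m^{-\omega(1)}$. By the spectral theorem, $\int_U(1-T_\alpha1_U)$ is concave in $-\ln\cos\alpha$ and vanishes at $0$. So the second factor is $O(r/\delta^2)=O(m^4r)$, and the contribution is $o(r)$. As $\xi$ is arbitrary, the first claim follows.

For the second claim, $\gamma(E)^2\le\int_ET_{\tilde\theta}1_E\le\gamma(E)/n$. Thus $J(U)\le1/n+o(1)$. ∎

#### 4.2.4 The Optimal Resolution

**Theorem 6.** *Fix $\varepsilon\in(0,1)$ and $\rho\in[0,1/2)$. The following hold for large $m$.*

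*(a) For $\delta\le(1-\varepsilon)\delta^*$, Algorithm 1 is a $(\delta,\theta)$-filter of length $b=m^{O(1)}$ with error $m^{-\omega(1)}\le1/(3b)$.*

*(b) Every single-code $(\delta,\theta)$-filter, of any length $b$, with error at most $1/(3b)$ has $\delta<(1+\varepsilon)\delta^*$.*

*(c) Every single-code $(\delta,\theta)$-filter, of any length, with error $\rho$ has $\delta<13\,\delta^*/(1-2\rho)$.*

*Proof.* **Part (a).** The size of $\mathrm{Cap}_t(Q)\triangle\mathrm{Cap}_t(V)$ is binomial. For a far pair its mean is at least $(1-o(1))L$, by Lemma 1(b) with $t'=t$. For a near pair, match each vector to a nearest vector of the other set. Since $t\sim s_0\cot(\theta/2)$, Lemma 1(a) bounds the mean by
$$\frac{2mR\delta e^{-t^2/2}}{2\pi}=(1+o(1))\frac{2m\delta t}{\sqrt{2\pi}}L=(1+o(1))\frac\delta{\delta^*}L.$$
By Lemma 1(c), replacing $\mathrm{Cap}_t$ by $\mathrm{Fly}_L$ changes the score by at most $2mL^{0.6}=o(L)$, except with probability $m^{-\omega(1)}$. Chernoff bounds complete this part.

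**Setup for (b) and (c).** A filter remains valid when $\delta$ decreases. So suppose $\delta=C\delta^*$, with $C=1+\varepsilon$ in (b) and $C=13/(1-2\rho)$ in (c). Apply Lemma 5 to $\delta'=(1-\xi)\delta$ and $\theta'=\theta+\xi$, and use its notation $k,\tilde\theta,r,J$ for these angles. For any fixed $C'\in(0,C)$, a small fixed $\xi>0$ gives
$$J(U)\le(2m/C')\,r(U)\quad\text{for all }U.\tag{4}$$

**Part (b).** Let $m'=m-k-1$. We use two random instances, independent of the code.

- *Near instance.* $Q$ consists of $m'$ independent Gaussian vectors, and $V$ contains one $\delta'$-neighbor of each.
- *Far instance.* Draw $X\sim\gamma$. Let $V$ consist of $k$ $\tilde\theta$-neighbors of $X$ and $m'$ independent Gaussian vectors. Let $Q=V\cup\{X\}$.

By (1), these are near and far respectively, except with probability $m^{-9}$.

Fix the code, and let a bit fire on a set $U$. Write $p=\gamma(U)$ and $r=r(U)$. The bit's expected contribution to the far score is $(1-p)^{m'}J(U)$. Its expected contribution to the near score is
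$$2\big[(1-p)^{m'}-(1-p-r)^{m'}\big]\ge(1-p)^{m'}\cdot2(1-e^{-m'r}).$$
Take $C'>1$. Then (4) gives $J(U)\le(1-\zeta)^2\,2m'r$ for a constant $\zeta>0$. It follows that
$$J(U)\le(1-\zeta)\cdot2(1-e^{-m'r}).$$
For $m'r\le\zeta$ this uses $1-e^{-x}\ge x(1-x)$, and for $m'r>\zeta$ it uses $J(U)=o(1)$. Summing over bits and averaging over codes gives
$$\mathbb E[\text{far score}]\le(1-\zeta)\,\mathbb E[\text{near score}].\tag{5}$$

On the other hand, $\tau+1\le b$, since far pairs can be rejected. The error bound therefore gives expected score at most $\tau+\frac13$ for each near pair and at least $\tau+\frac23$ for each far pair.

An exceptional outcome of the near instance is joined by a chain of $\lceil\pi/\delta\rceil\le m^2$ near pairs, obtained by moving the vectors along geodesics. By the triangle inequality its expected score is at most $m^2(\tau+\frac13)$. Thus (5) implies
$$(1-m^{-9})(\tau+\tfrac23)\le(1-\zeta)(1+m^{-7})(\tau+\tfrac13),$$
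a contradiction.

**Part (c).** Now let $m'=\lfloor(m-k-1)/2\rfloor$. Draw independent Gaussian vectors $X_0,\dots,X_{m'}$ with $\delta'$-neighbors $X_i'$. Draw $\tilde\theta$-neighbors $Y_1,\dots,Y_k$ of $X_0$. Define two kinds of events.

- $A_i$: the pair $\{X_l\}_{l\ne i}$, $\{X_l'\}_{l\ne i}$ is accepted.
- $B$: the pair $V\cup\{X_0\}$, $V$ is rejected, where $V=\{X_l,X_l'\}_{l\ge1}\cup\{Y_1,\dots,Y_k\}$.

By (1), $\Pr[A_0\cap B]\ge1-2\rho-o(1)$.

Let $D_i$ count the bits of $h(X_i)\triangle h(X_i')$ that occur in no $h(X_l)\cup h(X_l')$ with $l\ne i$. Put $Z_i=\min(1,D_i/(\tau+1))$. If $A_i$ holds, then $\sum_{l\ne i}D_l\le\tau$. Hence $\sum_i1_{A_i}Z_i\le2$ always. By symmetry,
$$\mathbb E[1_{A_0}Z_0]\le2/m'.\tag{6}$$

Condition on the code and on the pairs with $l\ge1$, and call this information $\mathcal F$. It determines $A_0$. Discard the bits occurring in those pairs, and keep each other bit independently with probability $1/(\tau+1)$. Partition $\mathbb R^d$ into cells according to the kept part of the code.

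Given the partition, $\sum_UJ(U)$ over its cells is the probability that the cell of $X_0$ contains no $Y_l$. Likewise, $\sum_Ur(U)$ is the probability that $X_0$ and $X_0'$ lie in different cells.

On $B$, the code of $X_0$ has at least $\tau+1$ undiscarded bits that no $Y_l$ has. At least one of them is kept with probability at least $1-1/e$. The kept bits distinguish $X_0$ from $X_0'$ with probability at most $Z_0$. Summing (4) over cells and averaging over the kept bits gives
$$(1-1/e)\Pr[B\mid\mathcal F]\le(2m/C')\,\mathbb E[Z_0\mid\mathcal F].$$
Multiply by $1_{A_0}$, take expectations and use (6). We obtain $(1-1/e)(1-2\rho)\le8/C'+o(1)$. Since $8/(1-1/e)<13$, this fails for $C'$ close to $C$. ∎

### 4.3 Performance Discussion

The best approximation factor $\theta/\delta$ of a single-code filter is $\Theta(m\sqrt{\log m})$. This is compatible with the high recall reported in [1], where sets average fewer than six vectors. For large sets, neither training nor a longer sketch can improve the order of the worst-case guarantee. We next change the comparison instead.

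## 5. Enhancing the Filter via a Second Code

Fix $0<\delta<\theta<\pi/2$, and put
$$c=\frac{\tan(\theta/2)}{\tan(\delta/2)},\qquad\Lambda=\Lambda(\delta,\theta)=\Big(\frac{c+1}{c-1}\Big)^2=\frac{\sin^2\frac{\theta+\delta}2}{\sin^2\frac{\theta-\delta}2}.$$

### 5.1 Filter Construction

We run winner-take-all twice on the same projections. A strong winner for one vector is very likely to remain a weak winner for a nearby vector, so small perturbations rarely add to the score.

**Algorithm 2** (parameter $\xi>0$).

1. Set $s=(1+\xi)s_0$, $\;t_1=s\cot\frac{\theta-\delta}2$ and $t_2=s\cos\frac{\theta+\delta}2/\sin\frac{\theta-\delta}2$.
2. Set $L_1=\lceil m^\xi\rceil$, $R=\lceil L_1/\bar\Phi(t_1)\rceil$, $L_2=\lceil R\bar\Phi(t_2)\rceil$ and $b=20mL_2$.
3. Draw a uniformly random map $\mathrm{fold}:[R]\to[b]$.
4. Use $h(v)=\mathrm{fold}(\mathrm{Fly}_{L_1}(v))$, $H(v)=\mathrm{fold}(\mathrm{Fly}_{L_2}(v))$ and $\tau=\lfloor L_1/2\rfloor$.

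A comparison takes two AND-NOT passes and a population count. The thresholds satisfy
$$t_2=t_1\cos\delta-s\sin\delta=t_1\cos\theta+s\sin\theta,\qquad t_1^2-t_2^2=(\Lambda-1)s^2.\tag{7}$$

### 5.2 Theoretical Analysis

The lower bound rests on the following fact. A region that retains the near neighbors of $N$ but avoids its far neighbors must be much larger than $N$.

**Lemma 7.** *Fix $0<\nu<\Lambda-1$. For all $n$ above a bound independent of $d$, if $T_\delta1_W\ge1-1/n$ and $T_\theta1_W\le1/n$ on $N$, then $\gamma(N)\le n^{-\nu}\gamma(W)$.*

*Proof.* Suppose $\gamma(W)<n^\nu\gamma(N)$. The hypotheses give $\mu_\delta(W^c)\le1/n$ and $\mu_\theta(W)\le1/n$.

Define $\alpha^*$ by $\tan^2(\alpha^*/2)=\tan(\delta/2)\tan(\theta/2)$. For $\alpha\in[\delta,\alpha^*]$,
$$K(\alpha,\delta)-1\le K(\alpha^*,\delta)-1=K(\alpha^*,\theta)-1=\frac{(c-1)^2}{4c}=\frac1{\Lambda-1}.$$
Fix $\nu'\in(\nu,\Lambda-1)$ and let $y=n^{-\nu'}$. There is $\zeta>0$ such that, for large $n$ and all $\alpha\in[\delta,\alpha^*]$,
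$$\begin{aligned}
\mu_\alpha(\{p_\alpha\ge y\}\setminus W)&\le n^{-\zeta},\\
\mu_{\alpha^*}(\{p_{\alpha^*}\ge y\}\cap W)&\le n^{-\zeta},\\
\mu_\alpha(\{p_\alpha\le2y\}\cap W)&\le n^{-\zeta}.
\end{aligned}\tag{8}$$
The first two lines follow from Lemma 3, with $\beta=\delta$ and $\beta=\theta$ and with $\varepsilon$ small. The third holds because its left side is at most $2y\gamma(W)/\gamma(N)\le2n^{\nu-\nu'}$.

Choose a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Put
$$\psi(p)=p\,\chi(p/y),\qquad F(\alpha)=\frac1{\gamma(N)}\int\psi(p_\alpha).$$
The third line of (8) gives $F(\delta)\ge1-1/n-n^{-\zeta}$. The first two give $F(\alpha^*)\le2n^{-\zeta}$.

However, $\psi''$ vanishes outside $[y,2y]$ and is $O(1/p)$ inside. By (G1) and the first and third lines of (8),
$$|F'(\alpha)|=\frac{\tan\alpha}{\gamma(N)}\Big|\int\psi''(p_\alpha)|\nabla p_\alpha|^2\Big|\le O(\ln n)\,\mu_\alpha\{y\le p_\alpha\le2y\}=O(n^{-\zeta}\ln n).$$
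So $F$ cannot fall from $1-o(1)$ to $o(1)$ on $[\delta,\alpha^*]$, a contradiction. ∎

**Theorem 8.** *Fix $0<\delta<\theta<\pi/2$ and $\varepsilon>0$.*

*(a) For small $\xi$ and large $m$, Algorithm 2 is a $(\delta,\theta)$-filter of length at most $m^{\Lambda+\varepsilon}$ with error $m^{-\omega(1)}$.*

*(b) Every $(\delta,\theta)$-filter of length at most $m^{\Lambda-\varepsilon}$ has error at least $1/2-o(1)$.*

*Proof.* **Part (a).** By (7), $b=m^{1+\xi+(1+\xi)^2(\Lambda-1)+o(1)}$. Except with probability $m^{-\omega(1)}$, Lemma 1(c) holds at both levels for all vectors of $Q\cup V$.

Suppose $\varphi=\angle(q,v)\le\delta$. A row $w$ indexed by $\mathrm{Fly}_{L_1}(q)\setminus\mathrm{Fly}_{L_2}(v)$ then satisfies
$$\langle w,q\rangle\ge t_1-1\quad\text{and}\quad\langle w,v\rangle<t_2+1.\tag{9}$$
Write $\langle w,v\rangle=\langle w,q\rangle\cos\varphi+Z\sin\varphi$. By (7), condition (9) forces $Z\sin\varphi<2-s\sin\delta<0$, and hence $Z<-(s-2/\sin\delta)$. So a Gaussian row satisfies (9) with probability at most
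$$\bar\Phi(t_1-1)\,\bar\Phi(s-2/\sin\delta)=\bar\Phi(t_1)\,m^{-(1+\xi)^2+o(1)}.$$
A near pair of sets gives at most $2m$ matched ordered pairs of vectors. The number of rows satisfying (9) for at least one of them is binomial with mean $o(L_1)$. Folding cannot increase the score, so a Chernoff bound gives acceptance with probability $1-m^{-\omega(1)}$.

For a far pair, say $q\in Q$ is at angle at least $\theta$ from all of $V$. Apply Lemma 1(b) with $t=t_1$ and $t'=t_2-1$, which (7) permits. A Chernoff bound and Lemma 1(c) then give at least $0.9L_1$ indices in $\mathrm{Fly}_{L_1}(q)\setminus\mathrm{Fly}_{L_2}(V)$.

Reveal $\mathrm{fold}$ on $\mathrm{Fly}_{L_2}(V)$, and then on these indices one at a time. Each reaches an unused position with conditional probability at least $1-(mL_2+L_1)/b\ge0.9$. The score therefore exceeds $\tau$ with probability $1-m^{-\omega(1)}$.

**Part (b).** By continuity, choose $\delta'\in(0,\delta)$, $\theta'\in(\theta,\pi/2)$, $0<\nu<\Lambda(\delta',\theta')-1$ and $\xi\in(0,1/3)$ with
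$$(1-3\xi)(1+\nu)>\Lambda-\varepsilon.$$
Put $n_1=m^{1-\xi}$, $m'=\lceil m^{1-2\xi}\rceil$ and $n_2=m^{1-3\xi}$. Fix the code and let $W_j=\{x:j\in H(x)\}$. All estimates below are uniform in the code and in $\tau$.

Call a bit $j\in h(x)$ *exposed* at $x$ if $\gamma(W_j)\le1/n_1$ and $T_{\theta'}1_{W_j}(x)\le1/n_1$. Call it *stable* at $x$ if $T_{\delta'}1_{W_j}(x)\ge1-1/n_2$.

By Lemma 7, a given bit is both exposed and stable on a set of measure at most $n_2^{-1-\nu}$. The union of these sets over all bits has measure at most $bn_2^{-1-\nu}=o(1)$. Let $S$ be the set of points that have more than $\tau$ exposed bits, none of them stable.

**The far instance.** Draw $X\sim\gamma$ and put $k=\lfloor(m-1)/2\rfloor$. Let $V$ consist of $k$ $\theta'$-neighbors of $X$ and $k$ independent Gaussian vectors. Let $Q=V\cup\{X\}$. Since $h\subseteq H$, the score is $|h(X)\setminus H(V)|$.

Given $X$, a bit that is not exposed contributes with probability at most $(1-1/n_1)^k=m^{-\omega(1)}$. A union bound over bits gives
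$$\Pr[\text{far instance rejected}]\le\gamma(S)+o(1).\tag{10}$$

**The near instance.** Let $Q$ consist of independent Gaussian vectors $X_1,\dots,X_{m'}$, and let $V$ consist of $\delta'$-neighbors $X_i'$. Suppose that $\gamma(S)\ge m^{-\xi/2}$.

Call $(i,j)$ a *loss* if $X_i\in S$, the bit $j$ is among the first $\tau+1$ exposed bits at $X_i$, and $X_i'\notin W_j$. Let $Z_i$ be the number of losses with first coordinate $i$, divided by $\tau+1$. The $Z_i$ are independent and lie in $[0,1]$. The bits involved are not stable, so
$$z:=\mathbb E\sum_iZ_i\ge m'\gamma(S)/n_2\ge m^{\xi/2}.$$
The variance of the sum is at most $z$. By Chebyshev's inequality, there are at least $(\tau+1)z/2$ losses with probability $1-o(1)$.

Call a loss $(i,j)$ *hidden* if $W_j$ contains $X_l$ or $X_l'$ for some $l\ne i$. Given $(X_i,X_i')$, this has probability at most $2m'/n_1=o(1)$. By Markov's inequality, at most $(\tau+1)z/4$ losses are hidden, with probability $1-o(1)$.

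The remaining losses have distinct bits, because a loss $(i,j)$ has $X_i\in W_j$. All these bits lie in $h(Q)\setminus H(V)$. So the score is at least $(\tau+1)z/4>\tau$ with probability $1-o(1)$. In particular,
$$\Pr[\text{near instance rejected}]\ge\gamma(S)-o(1).\tag{11}$$
This also holds trivially when $\gamma(S)<m^{-\xi/2}$.

**Combining the bounds.** By (1), the two instances are far and near with probability $1-o(1)$. Averaging (10) and (11) over the code shows that the error $\rho$ satisfies $\rho\ge1-\rho-o(1)$. ∎

### 5.3 Discussion on Scope

For $\theta=60^\circ$ and $\delta=6^\circ$, the optimal exponent is $\Lambda\approx1.44$. No single-code filter separates these angles for large $m$. In general, $\Lambda<2$ exactly when $c>3+2\sqrt2$. In that range, comparing two sketches is polynomially cheaper than examining all $m^2$ pairs of vectors.

The lower bounds concern the score of Definition 2 and filters that are valid for every pair of sets. With unrestricted comparison, $O(\log m)$ random sign bits per vector suffice for fixed angles and constant error. A code trained for a restricted data distribution may also do better on that distribution. Our results are asymptotic in $m$, and we report no experiments.

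## 6. Conclusions

Reliable Hamming comparison of OR-sketches has optimal resolution $(1+o(1))\delta^*$, which is of order $1/(m\sqrt{\log m})$. Two nested codes separate any fixed pair of acute angles, at optimal length $m^{\Lambda+o(1)}$. Winner-take-all hashing with Gaussian rows attains both limits. It remains open whether the sharp constant of Theorem 6(b) holds for every error $o(1)$, and whether real-valued max-pooled features compared in $\ell_\infty$ can improve the exponent $\Lambda$.
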